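# Lifetime of Entanglement under Imperfect Weak Measurements in a Chaotic Quantum System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dyson Brownian motion model of Gerbino, Le Doussal, Giachetti and De Luca. An $n$-level system is monitored at rate $\Gamma$ through observables from the Gaussian unitary ensemble, and lost outcomes add a dephasing of relative strength $x>0$. We ask at what time $T$ the state, conditioned on the available record, becomes separable from a reference with which it was maximally entangled. If the record is discarded, separability sets in at time $\log(n+1)/[(1+x)\Gamma]$. If it is kept, $T$ is random, and we prove that for every $n\ge2$ and $x>0$ its distribution ends exactly at $t_*=n\log3/(2x\Gamma)$. A record of arbitrarily low efficiency therefore leaves distillable entanglement, on rare trajectories, for a time exponential in the number of qubits. For fixed $x$ and $n\to\infty$ we also obtain the typical lifetime and the tail: $x\Gamma T-\log n-\log\log n$ converges in probability to $\log[4ex/(x+2)^2]$, and $-\log\mathbb P(T>t)\sim nx^2\Gamma t/4$ for $\log n\ll\Gamma t\ll n$.

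## 1. Introduction

A chaotic many-body system that is monitored weakly enough stays entangled with an external reference for a time exponential in its size [1,2]. Random-matrix models have made this statement quantitative, and the decay of the entropy of the conditional state is now known to follow universal scaling laws [3–6]. When every outcome is detected, this entropy measures the entanglement with the reference. For weak measurements it never vanishes at finite time, because the Kraus operators are invertible.

The model of Ref. [5] also covers imperfect measurements. There the conditional state reaches a stationary law, whose spectrum at large $n$ is of inverse-Marchenko–Pastur type. The entropy no longer measures entanglement, and the spectrum does not say how long the system keeps quantum correlations with its past. These correlations can now disappear at a finite time $T$ that depends on the trajectory. To our knowledge, the law of $T$ has not been studied in this or in related chaotic models.

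Nearby questions have been considered for small systems and for deterministic evolutions. The mean concurrence of two perfectly monitored qubits was computed in Ref. [7], and the time at which two qubits under a parity measurement cross the separability boundary was studied in Ref. [8]. Entanglement-breaking times of quantum semigroups were analyzed in Refs. [9,10]. Closest to our work, Lami and Giovannetti [11] proved that trace-preserving operations inserted between depolarizing steps cannot postpone the loss of entanglement. For qubits they also treated more general protocols, so we claim no novelty for the upper bound below at $n=2$. Conditioning on a record does not preserve the trace, and for $n\ge3$ this changes the answer.

In this paper we determine the endpoint of the law of $T$ at every $n\ge2$ and $x>0$ (Theorem 1). It grows like $n$, while the threshold of Ref. [11] grows like $\log n$. At fixed $x$ and large $n$, we then find the typical value of $T$, including its constant term (Theorem 2). Finally, we obtain the exponent of the survival probability between these two time scales (Theorem 3). We rely on the robustness formula of Vidal and Tarrach [12], on convex decompositions in the spirit of Ref. [11], and on the exact solution for perfect measurements [5,13].

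## 2. Preliminaries on Entanglement-Breaking Maps

For matrices $M,A,B$ we define the maps
$$[M](X)=MXM^\dagger,\qquad |B)(A|\,(X)=B\operatorname{tr}(AX),\qquad \mathcal E=|\mathbb 1)(\mathbb 1| .$$
A completely positive map is *entanglement breaking* (EB) if its Choi matrix is separable. Equivalently, it is a sum of maps $|B)(A|$ with $A,B\ge0$ [14]. EB maps form a closed convex cone, stable under composition with completely positive maps. We write $\Psi\preceq\Psi'$ when $\Psi'-\Psi$ is EB. In particular, $|B)(A|\preceq|B')(A'|$ if $0\le A\le A'$ and $0\le B\le B'$.

A *qubit compression* of $\Psi$ is a map $[J']\Psi[J]$, with $J:\mathbb C^2\to\mathbb C^n$ and $J':\mathbb C^n\to\mathbb C^2$. If some compression is not EB, neither is $\Psi$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $M$, and set $D(M)=\sigma_1\sigma_2=\|\wedge^2M\|$. Then
$$D(MM')\le D(M)D(M'),\qquad \operatorname{tr}M^\dagger M\ge2D(M).\tag{1}$$

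**Lemma 1** (Vidal and Tarrach [12]). *If $c\ge D(M)$, then $[M]+c\mathcal E$ is EB. If $0\le c<D(M)$, it has a qubit compression that is not EB.*

*Proof.* We may take $M$ diagonal, so that the Choi matrix is $C+c\mathbb 1$ with $C=\sum_{ij}\sigma_i\sigma_j|ii\rangle\langle jj|$. Let $v_j=\sqrt{\sigma_j}e^{i\phi_j}$, with independent uniform phases. The average of $|v\otimes\bar v\rangle\langle v\otimes\bar v|$ is $C+\sum_{i\ne j}\sigma_i\sigma_j|ij\rangle\langle ij|$, which gives the first claim. On the indices $\{1,2\}$, the partial transpose has the eigenvalue $c-\sigma_1\sigma_2$, which gives the second. ∎

## 3. The Model

### 3.1. Conditional Evolution

The state in Ref. [5] obeys
$$d\rho=-(1+x)\Gamma\Big(\rho-\frac{\mathbb 1}n\Big)dt+\sqrt\Gamma\,\{d\hat O-\operatorname{tr}(\rho\,d\hat O),\rho\},\tag{2}$$
where $\hat O$ is a Hermitian Brownian motion whose entries have variance $t/n$. The Hamiltonian is removed by passing to the rotating frame, which does not affect entanglement. In the derivations we choose the unit of time so that $4\Gamma=n$, and we set
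$$\epsilon=x/4,\qquad\kappa=n\epsilon=x\Gamma .$$
The theorems are stated in the original units.

The record is a Hermitian matrix process $H_t$. Under the unbiased law $\mathbb P_0$, with average $\langle\cdot\rangle_0$, it is a Brownian motion with $dH\,X\,dH=\operatorname{tr}X\,dt$. The Kraus operator of the detected measurements solves
$$dM_t=\Big(\tfrac12dH-\tfrac n8dt\Big)M_t,\qquad M_0=\mathbb 1,\tag{3}$$
and we put $M_{s,t}=M_tM_s^{-1}$. The lost outcomes insert errors $\mathcal E$ at unknown times:
$$\Psi_{s,t}=\sum_{k\ge0}\epsilon^k\int_{s<s_1<\dots<s_k<t}[M_{s_k,t}]\,\mathcal E\,[M_{s_{k-1},s_k}]\cdots\mathcal E\,[M_{s,s_1}]\;ds_1\cdots ds_k .\tag{4}$$
Thus $Y=e^{-\kappa t}\Psi_{0,t}(X)$ solves the linear form of Eq. (2),
$$dY=\tfrac12\{dH,Y\}+\tfrac14(\operatorname{tr}Y-nY)\,dt+(\epsilon\operatorname{tr}Y-\kappa Y)\,dt .\tag{5}$$

We start with the system maximally entangled with a reference. The joint conditional state is then the normalized Choi matrix of $\Psi_{0,t}$. Up to time $t$, the Born law is $d\mathbb P=Z_{0,t}\,d\mathbb P_0$, where
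$$Z_{s,t}=n^{-1}e^{-\kappa(t-s)}\operatorname{tr}\Psi_{s,t}(\mathbb 1).$$
Normalizing Eq. (5) gives back Eq. (2), with $\sqrt n\,d\hat O=dH-\rho\,dt$. Since $dZ=Z\operatorname{tr}(\rho\,dH)$ and $\operatorname{tr}\rho^2\le1$, we have
$$\langle Z_{0,t}^p\rangle_0\le e^{p(p-1)t/2},\qquad p\notin(0,1).\tag{6}$$

Let $T$ be the first time at which $\Psi_{0,t}$ is EB. Let $T_2\le T$ be the first time at which all its qubit compressions are EB. Both properties are closed, and both persist at later times because $\Psi_{0,t'}=\Psi_{t,t'}\Psi_{0,t}$.

### 3.2. Two Representations

Let $A_s=M_s^\dagger M_s$. Factoring $[M_t]$ out of Eq. (4) gives
$$\Psi_{0,t}=[M_t]\,\Xi_t,\qquad\dot\Xi_t=\epsilon\,|A_t^{-1})(A_t|\;\Xi_t,\qquad\Xi_0=\mathrm{id}.\tag{7}$$
Hence $T$ and $T_2$ depend only on the path of $A$.

Alternatively, we can single out the first and the last error. With $B_s=M_{s,t}M_{s,t}^\dagger$,
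$$\Psi_{0,t}=[M_t]+\epsilon\int_0^t|B_s)(A_s|\,ds+\frac{\kappa^2}n\int_{0<u<v<t}e^{\kappa(v-u)}Z_{u,v}\,|B_v)(A_u|\,du\,dv .\tag{8}$$

Under $\mathbb P_0$, the increments $M_{u,v}$ are stationary, independent over disjoint intervals, and invariant in law under unitary conjugation. The Stratonovich form of Eq. (3) shows that the family $(M_{t-v,t-u}^\dagger)$ has the same law as $(M_{u,v})$. This time reversal exchanges $A_s$ with $B_{t-s}$, and $Z_{u,v}$ with $Z_{t-v,t-u}$.

## 4. The $n=2$ Case

The qubit shows where the constant $\log3$ comes from. For the constant path $A_s=\mathbb 1$, Eq. (7) gives
$$\Xi_t=\mathrm{id}+\tfrac12(e^{2\epsilon t}-1)\,\mathcal E .$$
By Lemma 1, this map becomes EB at
$$t_*=\frac{\log3}{2\epsilon}.\tag{9}$$

We record two facts for later use. First, $A_s$ is an elliptic diffusion on positive definite matrices. It therefore stays in any given neighborhood of $\mathbb 1$ up to time $t_*$ with positive probability.

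Second, for a qubit map $\psi$, let $\operatorname{Tr}\psi$ be its trace as a linear operator on matrices, and define the witness $\omega(\psi)=\operatorname{tr}\psi(\mathbb 1)-\operatorname{Tr}\psi$. For $A,B\ge0$,
$$\omega\big(|B)(A|\big)=\operatorname{tr}A\operatorname{tr}B-\operatorname{tr}AB\ge0,\qquad\omega(\mathrm{id})=-2,\qquad\omega(\mathcal E)=2 .\tag{10}$$
So $\omega(\psi)<0$ implies that $\psi$ is not EB. The inequality says that the normalized Choi state has fidelity above $1/2$ with a Bell state.

## 5. Exact Maximal Lifetime at Finite $n$

### 5.1. A Bound for All Records

Since $\mathcal E[M]\mathcal E=\operatorname{tr}(M^\dagger M)\,\mathcal E$, the integrand of order $k\ge1$ in Eq. (4) equals $c_k\,[M_{s_k,t}]\,\mathcal E\,[M_{s_1}]$. By Eq. (1),
$$c_k=\prod_{i=1}^{k-1}\operatorname{tr}\big(M_{s_i,s_{i+1}}^\dagger M_{s_i,s_{i+1}}\big)\ \ge\ 2^{k-1}D(M_{s_1,s_k}).$$
Adding $2^{k-1}[M_t]$ to this integrand produces
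$$[M_{s_k,t}]\,\big(2^{k-1}[M_{s_1,s_k}]+c_k\mathcal E\big)\,[M_{s_1}],$$
which is EB by Lemma 1. We integrate over the times and sum over $k$, using $\sum_{k\ge1}2^{k-1}(\epsilon t)^k/k!=(e^{2\epsilon t}-1)/2$. It follows that
$$\Psi_{0,t}-[M_t]+\tfrac12(e^{2\epsilon t}-1)[M_t]$$
is EB. At $t=t_*$ this map is $\Psi_{0,t}$ itself. Hence $T\le t_*$ for every record, in every dimension.

### 5.2. Records That Approach the Bound

Some records amplify a two-dimensional subspace so strongly that they rule out most errors leading out of it. This is the mechanism of Zeno error prevention [15], produced here by a fluctuation of the outcomes.

**Lemma 2.** *Let $R>\kappa$ and $\epsilon_R=\epsilon(R+n)/(R-\kappa)$. If $\epsilon_Rt\le\zeta<\frac12\log3$, then*
$$\mathbb P_0(T_2>t)\ge c\,e^{-R^2t-CR\sqrt t},$$
*where $c,C>0$ depend only on $\zeta$ and $x$.*

*Proof.* We first pass to a frame in which the Kraus operator is block triangular. Let $\Pi$ project on the first two coordinates, let $\Pi'=\mathbb 1-\Pi$, and set
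$$dK=\tfrac12\Pi\,dH\,\Pi+\Pi\,dH\,\Pi'+\tfrac12\Pi'dH\,\Pi',\qquad dK^\dagger dK=\Big[\tfrac12\Pi+\Big(2+\tfrac{n-2}4\Big)\Pi'\Big]ds .$$
Let $dN=(dK-\frac12dK^\dagger dK)N$ with $N_0=\mathbb 1$. Then $d(N^\dagger N)=N^\dagger dH\,N$, just as $dA=M^\dagger dH\,M$. Both processes are weak solutions of $dA=\sqrt A\,dH\sqrt A$, whose coefficients are smooth on positive definite matrices, so they have the same law. By Eq. (7) we may replace $M$ with $N$.

Let $\mathbb P_R$ be the law under which $H_s-Rs\Pi$ is a Brownian motion. Under $\mathbb P_R$, the upper left block $a_s$ of $N_s$ satisfies $a_s^\dagger a_s=e^{Rs}g_s$, where $g$ has the law of $A$ in the unbiased $n=2$ model. Choose $\lambda>1$ with $\lambda^2\zeta<\frac12\log3$. Since $t\le t_*$, Section 4 shows that the event
$$\mathcal G=\{\lambda^{-1}\le g_s\le\lambda\ \text{ for all }s\le t\}$$
has probability at least some $c_1(\lambda,x)>0$.

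Take $X=\Pi X\Pi\ge0$ and $Y=\Psi_{0,s}(X)$, so that
$$dY=dK\,Y+Y\,dK^\dagger+dK\,Y\,dK^\dagger-\tfrac12\{dK^\dagger dK,Y\}+\epsilon\operatorname{tr}Y\,ds .$$
The map $\psi_s(X)=a_s^{-1}\,\Pi Y\Pi\,(a_s^{-1})^\dagger$ is a qubit compression, and $\psi_s-\mathrm{id}$ is EB by Eq. (4).

Denote by a bar the average conditioned on the path of $\Pi H\Pi$. Stochastic integrals against the other blocks of $H$ drop out of this average. With $q=\operatorname{tr}\Pi\bar Y$ and $b=\operatorname{tr}\Pi'\bar Y$, we find
$$\partial_s\bar\psi_s(X)=[\epsilon q+(1+\epsilon)b]\,e^{-Rs}g_s^{-1},\qquad\dot b=-2b+(n-2)\epsilon(q+b)\le\kappa(q+b).\tag{11}$$
The function $h_s=\operatorname{tr}\bar\psi_s(X)$ is nondecreasing, and $b_0=0$. On $\mathcal G$ this gives
$$q\le\lambda e^{Rs}h_s,\qquad b\le\frac{\lambda\kappa}{R-\kappa}e^{Rs}h_s,\qquad[\epsilon q+(1+\epsilon)b]\,e^{-Rs}\le\lambda\epsilon_Rh_s .$$
Taking the trace in Eq. (11) yields $h_s\le e^{2\lambda^2\epsilon_Rs}\operatorname{tr}X$. The bracket in Eq. (11) is a positive linear functional of $X$, so $\partial_s\bar\psi_s\preceq\lambda^2\epsilon_Re^{2\lambda^2\epsilon_Rs}\mathcal E$. After integration,
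$$\bar\psi_t-\mathrm{id}\preceq c_2\,\mathcal E,\qquad c_2=\tfrac12(e^{2\lambda^2\zeta}-1)<1 .$$

By Eq. (10), the nonnegative variable $\omega(\psi_t)+2$ has conditional mean at most $2c_2$ on $\mathcal G$. Markov's inequality gives
$$\mathbb P_R\big(\omega(\psi_t)<0\big)\ge c_1(1-c_2)=:2c .$$
Finally, $d\mathbb P_0/d\mathbb P_R=e^{-R^2t-R\beta}$, where $\beta$ is a centered Gaussian of variance $2t$ under $\mathbb P_R$. It suffices to choose $C$ so that $\mathbb P_R(\beta>C\sqrt t)\le c$. ∎

As $R\to\infty$ we have $\epsilon_R\to\epsilon$, so Lemma 2 applies to every $t<t_*$. The laws $\mathbb P$ and $\mathbb P_0$ are equivalent on bounded time intervals. Restoring units, we have proved the following.

**Theorem 1.** *For every $n\ge2$ and $x>0$, every record satisfies*
$$T\le t_*=\frac{n\log3}{2x\Gamma}.$$
*For every $t<t_*$, one has $\mathbb P(T>t)\ge\mathbb P(T_2>t)>0$.*

For $t<t_*$ the proof produces, with positive probability, two qubits with Bell fidelity above $1/2$. Many such pairs can be distilled [16]. Hence the channel that outputs the system together with its record can distribute Bell pairs, given two-way classical communication, if and only if $t<t_*$.

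This threshold is singular in the detection efficiency $\eta=1/(1+x)$. At fixed total rate $\Gamma'=(1+x)\Gamma$, it tends to $n\log3/(2\Gamma')$ as $\eta\to0$. At $\eta=0$ the evolution is proportional to $\mathrm{id}+n^{-1}(e^{\Gamma't}-1)\mathcal E$, and Lemma 1 gives the threshold $\log(n+1)/\Gamma'$. The two values agree only for $n=2$.

## 6. Typical Regime $\Gamma t=O(\log n)$

We now fix $x>0$ and $c\in\mathbb R$, and let $n\to\infty$ with
$$\kappa t=\log n+\log\log n+c,\qquad\tau=nt\sim\epsilon^{-1}\log n .$$
For random variables, $o(\cdot)$ and $O(\cdot)$ are meant in $\mathbb P_0$-probability. Since $t\to0$ in our units, Eq. (6) shows that $\mathbb P$ and $\mathbb P_0$ differ by $o(1)$ in total variation up to time $t$.

### 6.1. Factorization of the Noise

The last term of Eq. (8) is dominated by a first error near time $0$ and a last error near time $t$. Accordingly, we define
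$$W_s=\int_0^s\kappa e^{-\kappa u}A_u\,du,\qquad V_s=\int_0^s\kappa e^{-\kappa u}B_{t-u}\,du .$$
These are the matrix exponential functionals behind the inverse-Wishart law [17,18]. Let $L=\log\log n$ and $\ell=L/n$, and set
$$Q=M_\ell W_\ell^{-1/2},\qquad Q'=V_\ell^{-1/2}M_{t-\ell,t}.$$
Appendices A, B and C prove, respectively,
$$\langle\|A_s\|^2\rangle_0^{1/2}\le C(1+ns)\quad(s\le t),\qquad\sigma_j(M_{\ell,t-\ell})^2=(e+o(1))\,\tau\quad(j=1,2),\tag{12}$$
$$\sup_{0\le u\le v\le t}|Z_{u,v}-1|=o(1),\tag{13}$$
$$\|W_\ell^{-1}\|=O(1),\qquad\|Q\|^2=O(L),\qquad\tfrac1n\operatorname{tr}QQ^\dagger=\mu+o(1),\quad\mu=\frac x{x+2}.\tag{14}$$
By time reversal, Eq. (14) also holds for $V_\ell$ and $Q'$.

By Eq. (12), $\langle\|W_t-W_\ell\|\rangle_0=O(Le^{-\epsilon L})$. With Eq. (14), this gives $W_t\le(1+o(1))W_\ell$, and likewise for $V$. Put
$$\Lambda=e^{\kappa t}/n=e^c\log n,\qquad\mathcal R=\Lambda\,|V_\ell)(W_\ell| .$$
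In the double integral of Eq. (8), we replace $Z_{u,v}$ by $1\pm o(1)$. Restricting the domain to $u<\ell$, $v>t-\ell$ gives the lower bound $(1-o(1))\mathcal R$. Enlarging it to $[0,t]^2$ gives the upper bound $(1+o(1))\mathcal R$.

The single integral in Eq. (8) is at most $\epsilon\int_0^t\|A_s\|\|B_s\|\,ds\;\mathcal E$. The coefficient has mean $O(t\tau^2)=o(1)$, so this term is at most $o(1)\mathcal R$. Altogether,
$$[M_t]+(1-o(1))\,\mathcal R\ \preceq\ \Psi_{0,t}\ \preceq\ [M_t]+(1+o(1))\,\mathcal R .\tag{15}$$

Composing with $[V_\ell^{-1/2}]$ on the left and $[W_\ell^{-1/2}]$ on the right turns the two bounds into
$$[\tilde M]+(1\pm o(1))\Lambda\,\mathcal E,\qquad\tilde M=Q'M_{\ell,t-\ell}\,Q .$$
By Lemma 1, it remains to compare $D(\tilde M)$ with $\Lambda$.

### 6.2. Calculation of the Threshold

Write $M_{\ell,t-\ell}=M^++M^-$, where $M^+$ keeps the singular values with $\sigma^2>\sqrt\tau$. The remainder is negligible, because
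$$\|Q'M^-Q\|^2=O(L^2\sqrt\tau)=o(\tau).$$
Since $\langle\operatorname{tr}A_s\rangle_0=n$, the rank of $M^+$ is $k=O(n/\sqrt\tau)$.

We use a standard consequence of Lévy's lemma and a net argument [19]. The compression of a Hermitian matrix $X$ to a uniformly random $k$-dimensional subspace differs in norm from $n^{-1}\operatorname{tr}X$ by $O(\|X\|\sqrt{k/n})$.

The matrices $Q'^\dagger Q'$ and $QQ^\dagger$ are independent of $M^+$, and their laws are invariant under conjugation. The estimate therefore applies to them, with error $O(L\tau^{-1/4})=o(1)$. Up to factors $1+o(1)$, the matrix $Q'$ multiplies all lengths in the range of $M^+$ by $\sqrt\mu$, and $Q^\dagger$ does the same in the range of $(M^+)^\dagger$. Equation (12) now gives $\sigma_j(\tilde M)=(\mu+o(1))\sqrt{e\tau}$ for $j=1,2$. Hence
$$\frac{D(\tilde M)}\Lambda\to e^{c_*-c},\qquad c_*=\log\frac{e\mu^2}\epsilon=\log\frac{4ex}{(x+2)^2}.$$

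If $c>c_*$, the lower map in Eq. (15) is EB with probability tending to one, and then $T\le t$. If $c<c_*$, the upper map has a compression that is not EB with probability tending to one. The same compression of $\Psi_{0,t}$ is then not EB either, so $T_2>t$.

**Theorem 2.** *For fixed $x>0$ and $n\to\infty$, in probability under the Born law,*
$$x\Gamma T-\log n-\log\log n\ \longrightarrow\ \log\frac{4ex}{(x+2)^2}.$$
*The same holds for $T_2$.*

The leading term is what the lost outcomes would produce on their own. The $\log\log n$ term shows that the detected measurements extend the lifetime further. Also $\Gamma(T-T_2)\to0$, so any interval of bound entanglement on a typical trajectory has vanishing length.

## 7. Large-Deviation Regime $\Gamma t\gg\log n$

We keep $x$ fixed and take times $t=t_n$ with $nt/\log n\to\infty$ and $t/t_*\to\theta\in[0,1)$.

### 7.1. Upper Bound on the Survival Probability

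By Lemma 1, $[M_t]+D(M_{u,v})\,|B_v)(A_u|$ is EB for all $u<v$. Define
$$\mathcal A=\frac{\kappa^2}n\int_{0<u<v<t}e^{\kappa(v-u)}\frac{Z_{u,v}}{D(M_{u,v})}\,du\,dv .$$
We average these EB maps with a weight proportional to the integrand. The result is $[M_t]$ plus $\mathcal A^{-1}$ times the last term of Eq. (8). Thus $\mathcal A\ge1$ implies $T\le t$.

We keep only $u<1/n$ and $v>t-1/n$ in the integral. Markov's and Jensen's inequalities then give, for $m>0$,
$$\mathbb P_0(T>t)\le\langle\mathcal A^{-m}\rangle_0\le(Cn)^me^{-m\kappa t}\sup_{s\le t}\big\langle D(M_s)^mZ_{0,s}^{-m}\big\rangle_0 .\tag{16}$$
Appendices A and B show that, for $m>0$ and integers $1\le k\le n$,
$$\langle D(M_s)^m\rangle_0\le n^me^{m^2s/4},\qquad\langle Z_{0,s}^{-m}\rangle_0\le e^{(mk+m^2/k)s/2}.\tag{17}$$
Choose $m=2\kappa$ and $k=\lceil\sqrt n\rceil$, and apply Hölder's inequality with a fixed exponent $p>1$ on $D^m$. We obtain
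$$\log\mathbb P_0(T>t)\le-(2-p)\kappa^2t+O(n\log n)+O(n^{3/2}t).$$
Both error terms are $o(\kappa^2t)$, and $p$ can be taken arbitrarily close to $1$.

### 7.2. Lower Bound and Born Average

In Lemma 2 take $R=r\kappa$, with a fixed $r>(1+\theta/\epsilon)/(1-\theta)$. Then
$$\epsilon_Rt\to\theta\,\frac{r+1/\epsilon}{r-1}\cdot\frac{\log3}2<\frac{\log3}2,$$
and therefore $\log\mathbb P_0(T_2>t)\ge-(r^2+o(1))\kappa^2t$.

It remains to pass to the Born law. In our units, $t\le t_*$ is bounded independently of $n$. For any event $E$ determined by time $t$ and any $p>1$, Eq. (6) and Hölder's inequality give
$$\mathbb P(E)\le C_p\,\mathbb P_0(E)^{1-1/p},\qquad\mathbb P_0(E)\le C_p\,\mathbb P(E)^{1-1/p}.$$
Letting $p\to\infty$ after $n\to\infty$ transfers both exponents to $\mathbb P$. In the original units, $\kappa^2t$ becomes $nx^2\Gamma t/4$.

**Theorem 3.** *Fix $x>0$. Let $n\to\infty$ with $\Gamma t/\log n\to\infty$ and $t/t_*\to\theta\in[0,1)$. Then*
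$$1-o(1)\ \le\ \frac{-\log\mathbb P(T>t)}{nx^2\Gamma t/4}\ \le\ \Big(\frac{1+4\theta/x}{1-\theta}\Big)^2+o(1),$$
*and the same holds for $T_2$. In particular, for $\log n\ll\Gamma t\ll n$,*
$$\mathbb P(T>t)=\exp\Big[-(1+o(1))\,\frac{nx^2\Gamma t}4\Big].$$

## 8. Conclusions

Under imperfect monitoring, entanglement with a reference has two widely separated lifetimes. At large $n$, a typical trajectory loses it at a sharply defined time of order $\log n/(x\Gamma)$. Rare trajectories keep it up to $n\log3/(2x\Gamma)$, and no trajectory keeps it longer. Between these scales, records that amplify one two-dimensional subspace at a rate just above $x\Gamma$ account for the survival probability to leading exponential order. The argument of Section 5.1 does not use the law of the Kraus operators, so the bound $T\le t_*$ also holds with an arbitrary Hamiltonian or unitary feedback.

Two questions remain open. For $t=\theta t_*$ with $0<\theta<1$, Theorem 3 shows that $-\log\mathbb P(T>t)$ is of order $n^2$, but our two bounds on the coefficient do not match. In addition, Theorems 2 and 3 require fixed $x$ and do not describe the law of $T$ when $x$ is of order $1/n$.

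## Appendix A. Largest Singular Values

We use two exact results for perfect measurements [5,13], shifted so that $\langle\operatorname{tr}A_s\rangle_0=n$. First, under $\mathbb P_0$ and at fixed $s$,
$$\operatorname{spec}(\log A_s)\ \overset{\rm law}=\ \operatorname{spec}\Big(H_s-s\operatorname{diag}\big(\tfrac12,\tfrac32,\dots,n-\tfrac12\big)\Big).\tag{A1}$$
Second, for integer $m\ge1$ and $q=e^{-ms}$, the moments are sums of Schur polynomials:
$$\langle\operatorname{tr}A_s^m\rangle_0=e^{m(m-1)s/2}\sum_{r=0}^{m-1}(-q)^r\,\mathrm s_{(m-r,1^r)}(1^n).$$
Multiplied by $1-q$, this sum is the coefficient of $u^m$ in $[(1-qu)/(1-u)]^n$. Expanding gives
$$\langle\operatorname{tr}A_s^m\rangle_0=e^{m(m-1)s/2}\sum_{j=1}^m\binom nj\binom{m-1}{j-1}(1-q)^{j-1}.\tag{A2}$$

Since $\binom nj(1-q)^{j-1}\le ne^m(ns)^{j-1}$, the moment (A2) is at most $ne^{m^2s/2}[e(1+ns)]^m$. For $m=\lceil\log^2n\rceil$ we get, uniformly in $s\le n^{-1/2}$,
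$$\langle\|A_s\|^m\rangle_0^{1/m}\le(e+o(1))(1+ns).$$
This proves the first bound in Eq. (12). By Markov's inequality it also gives $\sigma_1^2\le(e+o(1))(1+ns)$.

For the lower bound, let $ns$ be of order $\log n$ and fix $m$. The term $j=m$ dominates Eq. (A2), so
$$\langle\operatorname{tr}A_s^m\rangle_0\sim n(ns)^{m-1}\frac{m^{m-1}}{m!}.$$
Gaussian concentration [19] states that an $\alpha$-Lipschitz function $F$ of $H_s$, in the Hilbert–Schmidt norm, obeys $\langle e^{F-\langle F\rangle_0}\rangle_0\le e^{\alpha^2s/2}$. In the representation (A1), $\log\operatorname{tr}A_s^m$ is $m$-Lipschitz. As $s\to0$, the ratio of $\operatorname{tr}A_s^m$ to its mean thus tends to one.

For $m\ge2$ we now use $\operatorname{tr}A_s^m\le\sigma_1^{2m}+\sigma_2^{2m-2}\operatorname{tr}A_s$, in which $\sigma_1^{2m}$ is negligible. This yields
$$\frac{\sigma_2^2}{ns}\ge\Big(\frac{m^{m-1}}{m!}\Big)^{1/(m-1)}-o(1).$$
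The first term on the right tends to $e$ as $m\to\infty$. Taking $s=t-2\ell$ completes Eq. (12).

Finally, $\log D(M_s)$ is half the sum of the two largest eigenvalues in (A1). By Ky Fan's formula it is $2^{-1/2}$-Lipschitz. Its mean is at most $\log\langle\operatorname{tr}A_s\rangle_0=\log n$. Gaussian concentration gives the first bound in Eq. (17).

## Appendix B. Fluctuations of the Born Weight

As a function of $v$, the weight $Z_{u,v}$ is a martingale whose quadratic variation grows at rate at most $Z_{u,v}^2$. Equation (6) and the Burkholder–Davis–Gundy inequality give, for times in $[0,1]$,
$$\langle|Z_{u,v}-Z_{u,v'}|^8\rangle_0\le C|v-v'|^4,$$
with $C$ independent of $n$. Time reversal gives the same bound for increments in $u$. By Kolmogorov's criterion, $(u,v)\mapsto Z_{u,v}$ has a Hölder constant that is bounded in $L^8$ uniformly in $n$. Since $Z_{u,u}=1$ and $t\to0$, Eq. (13) follows.

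For negative moments we use the eigenvalue dynamics [5]. On smooth symmetric functions of the eigenvalues, the first two terms of Eq. (5) act as
$$dy_\alpha=y_\alpha\,d\beta_\alpha+\sum_{\gamma\ne\alpha}\frac{y_\alpha y_\gamma}{y_\alpha-y_\gamma}\,ds,\tag{B1}$$
with independent Brownian motions $\beta_\alpha$. Let $e_k$ be the elementary symmetric polynomials of the eigenvalues of $Y=e^{-\kappa s}\Psi_{0,s}(\mathbb 1)$. Then
$$\frac{de_k}{e_k}=\sum_\alpha\pi_\alpha\,d\beta_\alpha-\binom k2ds+\epsilon\Big[(n-k+1)\frac{e_1e_{k-1}}{e_k}-nk\Big]ds,$$
where $\pi_\alpha=y_\alpha\partial_\alpha\log e_k$.

The bracket is nonnegative by Newton's inequalities. Moreover $0\le\pi_\alpha\le1$ and $\sum_\alpha\pi_\alpha=k$, so $\sum_\alpha\pi_\alpha^2\le k$. By Itô's formula, the drift of $e_k^{-m/k}$ is at most $\frac12(mk+m^2/k)\,e_k^{-m/k}$. Maclaurin's inequality $Z_{0,s}=e_1/n\ge\big(e_k/\binom nk\big)^{1/k}$ then gives the second bound in Eq. (17).

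## Appendix C. The Boundary Layer

By Eq. (A1), $\|A_u^{-1}\|$ has the law of $e^{nu}\|A_u\|$. Keeping only $u\le1/n$ in $W_\ell$ and using Jensen's inequality,
$$\|W_\ell^{-1}\|\le\frac{e^\epsilon}\epsilon\,n\int_0^{1/n}\|A_u^{-1}\|\,du .$$
The right-hand side has bounded mean by Eq. (12). Hence $\|W_\ell^{-1}\|=O(1)$ and $\|Q\|^2\le\|A_\ell\|\,\|W_\ell^{-1}\|=O(L)$.

To compute the trace in Eq. (14), we follow a resolvent along a characteristic of the Burgers flow, as is customary for Dyson Brownian motion [20]. The matrix $\Sigma_s=\epsilon^{-1}e^{\kappa s}(M_s^{-1})^\dagger W_sM_s^{-1}$ starts from $0$ and obeys
$$d\Sigma=-\tfrac12\{dH,\Sigma\}+\tfrac14(\operatorname{tr}\Sigma-n\Sigma)\,ds+n\,[(1+\epsilon)\Sigma+\mathbb 1]\,ds .$$
Its eigenvalues $y_\alpha$ therefore follow Eq. (B1) with the extra drift $n[(1+\epsilon)y_\alpha+1]$.

In the time variable $\vartheta=ns$, define
$$f=\frac{2\epsilon}{(1+2\epsilon)e^{\epsilon\vartheta}-1},\qquad z=\epsilon+\frac f2 .$$
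These functions satisfy $f(0)=1$, $f'=-zf$ and $z'/z=z-f-\epsilon$. Set
$$r_\alpha=\frac1{1+zy_\alpha},\qquad F=\frac1n\sum_\alpha r_\alpha,\qquad G=\frac1n\sum_\alpha r_\alpha(1-r_\alpha)\ge0 .$$

We compute the drift of $F$ per unit $\vartheta$. The pair interaction and the Itô term in Eq. (B1) together contribute
$$\frac1{2n^2}\sum_{\alpha,\gamma}(1-r_\alpha)(1-r_\gamma)(r_\alpha+r_\gamma)=(1-F)G .$$
The extra drift contributes $-(1+\epsilon)G-z(F-G)$, and the variation of $z$ contributes $-Gz'/z$. Adding the three terms,
$$d(F-f)=-(z+G)(F-f)\,d\vartheta+d\mathcal N,$$
where $\mathcal N$ is a martingale with quadratic variation at most $\vartheta/n^2$. Since $F=f=1$ initially, $\langle(F-f)^2\rangle_0\le\vartheta/n^2$.

At $\vartheta=L$, put $S=\Sigma^{-1}=\epsilon e^{-\epsilon L}QQ^\dagger$. Then $F=n^{-1}\operatorname{tr}[S(S+z)^{-1}]$. From $0\le S-zS(S+z)^{-1}\le S^2/\epsilon$ we obtain
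$$0\le\frac1n\operatorname{tr}QQ^\dagger-\frac z\epsilon\,e^{\epsilon L}F\le e^{-\epsilon L}\|Q\|^4=o(1).$$
Finally, $z\to\epsilon$ and $e^{\epsilon L}(F-f)=o(1)$, while
$$e^{\epsilon L}f\to\frac{2\epsilon}{1+2\epsilon}=\frac x{x+2}.$$
This proves Eq. (14).

## References

1. M. J. Gullans and D. A. Huse, Dynamical purification phase transition induced by quantum measurements, *Phys. Rev. X* **10**, 041020 (2020).
2. L. Fidkowski, J. Haah and M. B. Hastings, How dynamical quantum memories forget, *Quantum* **5**, 382 (2021).
3. A. De Luca, C. Liu, A. Nahum and T. Zhou, Universality classes for purification in nonunitary quantum processes, arXiv:2312.17744.
4. V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, Random-matrix models of monitored quantum circuits, *J. Stat. Phys.* **191**, 55 (2024).
5. F. Gerbino, P. Le Doussal, G. Giachetti and A. De Luca, A Dyson Brownian motion model for weak measurements in chaotic quantum systems, arXiv:2401.00822.
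6. F. Gerbino, D. Kim, G. Giachetti, A. De Luca and X. Turkeshi, Universal purification dynamics in real non-unitary quantum processes, arXiv:2603.10751.
7. S. Vogelsberger and D. Spehner, Average entanglement for Markovian quantum trajectories, arXiv:1006.1317.
8. N. S. Williams and A. N. Jordan, Entanglement genesis under continuous parity measurement, arXiv:0809.3248.
9. D. Gatto, A. De Pasquale and V. Giovannetti, Degradation of entanglement in Markovian noise, arXiv:1806.07468.
10. E. P. Hanson, C. Rouzé and D. Stilck França, Eventually entanglement breaking Markovian dynamics: structure and characteristic times, arXiv:1902.08173.
11. L. Lami and V. Giovannetti, Entanglement-breaking indices, arXiv:1411.2517.
12. G. Vidal and R. Tarrach, Robustness of entanglement, *Phys. Rev. A* **59**, 141 (1999).
13. J. R. Ipsen and H. Schomerus, Isotropic Brownian motions over complex fields as a solvable model for May–Wigner stability analysis, *J. Phys. A* **49**, 385201 (2016).
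14. M. Horodecki, P. W. Shor and M. B. Ruskai, Entanglement breaking channels, *Rev. Math. Phys.* **15**, 629 (2003).
15. L. Vaidman, L. Goldenberg and S. Wiesner, Error prevention scheme with four particles, *Phys. Rev. A* **54**, R1745 (1996).
16. C. H. Bennett, G. Brassard, S. Popescu, B. Schumacher, J. A. Smolin and W. K. Wootters, Purification of noisy entanglement and faithful teleportation via noisy channels, *Phys. Rev. Lett.* **76**, 722 (1996).
17. B. Rider and B. Valkó, Matrix Dufresne identities, *Int. Math. Res. Not.* **2016**, 174.
18. T. Gautié, J.-P. Bouchaud and P. Le Doussal, Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential, *J. Phys. A* **54**, 255201 (2021).
19. M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
20. J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general β and potentials, *Probab. Theory Relat. Fields* **175**, 209 (2019).
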